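\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Learning from Stochastically Revealed Preference\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the preferences of a heterogeneous population from anonymous purchases of $n$ products under a budget constraint. Birge, Li and Sun introduced a model in which a fraction $1-\delta$ of the customers share one linear utility and the others are corrupted. They computed their estimator heuristically and suggested that the problem may have an intrinsic curse of dimensionality. We give polynomial-time algorithms for every fixed $\delta<1$, with no assumption on the distribution of prices and budgets. For $\delta<1/2$, we recover the uncorrupted demand function with error $\tilde O(n^4/((1-2\delta)^2T))$ from $T$ observations. When no type holds a majority, we predict in time $n^{O(k)}$ a list of $k$ bundles that contains the purchase of every type whose share is at least $1/k$. As a consequence, we learn the entire conditional distribution of purchases of any mixture of such types. The list size is optimal. When corruption may depend on prices, so is the order of the exponent, assuming the hardness of noisy sparse XOR. The recovery result also extends to linear programs with submodular constraints.
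\end{abstract}

\section{Introduction}

In learning from revealed preference, a learner sees prices, budgets and purchased bundles, and tries to predict what will be bought at new prices \citep{BV06}. If all purchases come from one linear utility, the problem can be solved efficiently \citep{ZR12,BDMUV14}. Actual sales records mix customers with different tastes and do not say which customer has which taste. \citet{BLS22} formulated this stochastic version of the problem. In their $\delta$-corruption setting, a customer has utility $u^*$ with probability $1-\delta$, and otherwise has a utility drawn from an arbitrary distribution.

Their estimator maximizes the number of observations explained with a margin. They prove that it explains a new purchase with probability at least $1-\delta-\tilde O(n^2T^{-1/4})$ when prices are bounded away from zero and prices and budgets have a bounded density. The maximization is carried out by simulated annealing, with no bound on the running time. In their experiments the accuracy drops sharply between $10$ and $25$ products, and they raise the possibility that this difficulty is inherent. Their broader aim, to learn a population with several preference types, is also beyond the reach of a single estimated vector.

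In this paper, we show that both problems are tractable under every distribution of prices and budgets. When one type has a majority, Theorem~\ref{thm:major} recovers its demand function in polynomial time, with an error that vanishes at the optimal rate in $T$ up to a logarithm. Theorem~\ref{thm:list}, our main result, removes the need for a majority. It predicts the purchases of all types with a constant share at once, however the remaining customers behave. Corollary~\ref{cor:law} turns this into an estimate of the full distribution of purchases, and Theorem~\ref{thm:hard} shows what dependence on the share is unavoidable. We know of no earlier polynomial-time, distribution-free guarantee for this problem at any constant corruption level.

\textbf{Related Literature:} Three lines of work are relevant.

Revealed preference and inverse optimization: \citet{ZR12} learn a noiseless linear utility by keeping bounds on the ratios $u_i/u_j$, and we borrow this bookkeeping. \citet{BDMUV14} determine the noiseless sample complexity up to a logarithm. They also give sample bounds for misspecified data, but no efficient algorithm for that case. Recent online algorithms tolerate corrupted actions \citep{OS26,Cai26}. Their regret bounds grow with the total corruption, so they do not give vanishing error when a constant fraction of the data is corrupted.

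Label noise: For $\delta<1/2$, our model is an instance of the noise condition of \citet{MN06}. Under this condition, halfspaces can be learned efficiently to error $\delta+\epsilon$ \citep{DGT19,DKT21}. Reaching the optimal error, however, is cryptographically hard \citep{DKMR22}. With three or more classes, there are statistical query lower bounds even for random noise \citep{DMRT25}. Linear demand is a linear classifier with exponentially many classes, so our positive results have to use the structure of the budget constraint.

Lists and mixtures: List-decodable learning treats data in which most points are corrupted \citep{CSV17}, and \citet{CP23} characterize when lists of labels can be learned statistically. The closest algorithmic work is that of \citet{MV18}, where a small fraction of workers correctly report some coordinates of a binary vector. \citet{DOS18} learn mixtures of rankings from noisy complete rankings. In our problem the distribution of prices is arbitrary, and the comparisons that an observation discloses depend on the customer's own unknown type.

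Section~\ref{sec:model} sets up the model and states the structural fact behind our algorithms. Section~\ref{sec:major} treats a majority type, and Section~\ref{sec:list} treats general populations. Section~\ref{sec:comp} gives the algorithms and the extension to multiple constraints. All proofs are in the Appendix.

\section{Model Setup}\label{sec:model}

An \emph{offer} $z=(a,b)$ consists of prices $a_1,\dots,a_n>0$ and a budget $b>0$. A customer with utility $u\in\mathbb{R}^n$ solves
\[
\mathrm{LP}(u,a,b):\qquad \max_x\ \sum_{i=1}^n u_ix_i\quad\text{s.t.}\quad \sum_{i=1}^n a_ix_i\le b,\quad 0\le x_i\le1 .
\]
We record unspent money as an extra item $0$ with price $a_0=2b$, and write $N=\{0,\dots,n\}$ and $d=n+1$. Feasible solutions then correspond to \emph{bundles}, that is, vectors $y\in[0,1]^N$ with $\sum_{i\in N}a_iy_i=b$.

Given $u$ and $z$, we order $N$ in three tiers: first the products with $u_i>0$, then item $0$, and then the other products. Let $w_i=u_i$ in the first tier and $w_i=1$ elsewhere. Within a tier, items are sorted by decreasing $w_i/a_i$, and ties go to the smaller index. Write $i\succ j$ if $i$ comes before $j$. The \emph{demand} of $u$ is the greedy optimal solution
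\begin{equation}\label{eq:demand}
x_i(u,z)=\Big[\frac{b-\sum_{j\succ i}a_j}{a_i}\Big]_0^1,\qquad i\in N,
\end{equation}
where $[\cdot]_0^1$ clips to $[0,1]$. The tie-breaking rule plays no role when the LP has a unique optimum.

\begin{assumption}\label{as:iid}
The observations $(z_t,y_t)$, $t=1,\dots,T$, are independent copies of a pair $(z,y)$. Here $z$ has an unknown distribution $\mathcal{P}_{a,b}$, and the purchase $y$ is a bundle for $z$.
\end{assumption}

We call a utility $u$ \emph{$\alpha$-frequent} if
\[
\prob\big(y=x(u,z)\mid z\big)\ge\alpha\quad\text{almost surely.}
\]
If utilities are drawn from a distribution $\mathcal{P}_u$ independently of the offer, then every atom of mass $\alpha$ is $\alpha$-frequent. In particular, the vector $u^*$ of the $\delta$-corruption setting is $(1-\delta)$-frequent. The definition also allows the other customers to be irrational and to react to the offer in any way. Throughout, \emph{polynomial time} means polynomial in $n$, $T$ and the bit length of the data. Our sample bounds do not depend on the bit length.

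An ordered pair $(i,j)$ of distinct items is \emph{true} for $u$ at $z$ if $i\succ j$, and \emph{false} otherwise. A bundle $y$ \emph{reveals} $(i,j)$ if $y_i>0$ and $y_j<1$.

\begin{lemma}\label{lem:basic}
The following hold for every $u$.
\begin{itemize}
\item[(a)] If $(i,j)$ is true at $z$, then it is true at every $z'$ with $a'_i/a'_j\le a_i/a_j$.
\item[(b)] Every pair revealed by $x(u,z)$ is true at $z$.
\item[(c)] If $y\ne y'$ are bundles for the same offer, then there is a pair $(i,j)$ such that $y$ reveals $(i,j)$ and $y'$ reveals $(j,i)$.
\end{itemize}
\end{lemma}

\paragraph{The challenge of the problem.}
Lemma~\ref{lem:basic} suggests learning one threshold for each pair by majority vote. But a customer who buys both products in full, or neither, reveals nothing about that pair. The observations that do speak about a pair may therefore be almost all corrupted, even when $\delta$ is small. A vote is reliable on a set of offers where the uncorrupted customers are sure to reveal the pair. Finding such a set seems to require knowing $u$ already.

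We show that it does not. Partial knowledge about an offer is stored in a \emph{table}, which is a set $G$ of pairs. The table is \emph{true} if all its pairs are true. Define
\begin{equation}\label{eq:lower}
A(i)=\{j\ne i:(i,j)\notin G\},\qquad
\ell_i=\Big[\frac{b-\sum_{j\in A(i)}a_j}{a_i}\Big]_0^1 .
\end{equation}
The offer is \emph{solved} if $\sum_{i\in N}a_i\ell_i=b$. If $G$ is true, then $A(i)$ contains every $j\succ i$, so $\ell\le x(u,z)$. If the offer is also solved, then $\ell=x(u,z)$. We add a subscript $t$ to these objects for the $t$-th sample.

\begin{proposition}\label{prop:groups}
Let $K$ be a set of at least $d^2$ unsolved samples. From their offers and tables alone, one can compute in polynomial time a family of \emph{groups} $R_{ij}\subseteq K$, at most one for each pair, with the following properties.
\begin{itemize}
\item[(i)] Each group has $\lfloor |K|/d^2\rfloor$ elements, and $(i,j)\notin G_t$ for all $t\in R_{ij}$.
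\item[(ii)] For every $u$ for which all the tables are true, there is a group $R_{ij}$ such that $x(u,z_t)$ reveals $(i,j)$ for all $t\in R_{ij}$.
\end{itemize}
\end{proposition}

The same family works for all utilities, and it is built without looking at the purchases. At an unsolved offer, let $i$ be the best item not known to be fully bought, and let $j$ be the worst item not known to be below $i$. We show that the demand must reveal $(i,j)$. Two rounds of bipartite matching then collect many offers that share the same $i$ and $j$. The matching step is a discrete relative of the balanced partitions of \citet{AHA98}. It removes distributional assumptions here much as the Forster transform removes the dependence on bit length for halfspaces \citep{DKT21}.

\section{$\delta$-Corruption with a Majority Type}\label{sec:major}

In this section, we suppose that $u^*$ is $(1-\delta)$-frequent for a known $\delta<1/2$. Then $x(u^*,z)$ is the most likely purchase at every offer, so it is the best possible prediction. We measure an estimate by
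\[
\mathrm{Err}(\hat u)=\prob_{z\sim\mathcal{P}_{a,b}}\big(x(\hat u,z)\ne x(u^*,z)\big).
\]
The estimator holds a vote in each group of Proposition~\ref{prop:groups}. In a large group, most samples are uncorrupted. Hence some vote is won, and every vote that is won certifies a new true pair.

\begin{theorem}\label{thm:major}
Under Assumption~\ref{as:iid}, let $u^*$ be $(1-\delta)$-frequent with $\delta<1/2$, and let $T\ge2$. Algorithm~\ref{alg:major} runs in polynomial time. With probability at least $1-1/T$, its output satisfies
\[
\mathrm{Err}(\hat u)\le \frac{Cn^4\log T}{(1-2\delta)^2\,T},
\]
where $C$ is an absolute constant.
\end{theorem}

\citet{BLS22} study $\mathrm{Acc}(\hat u)$, the probability that a new purchase is optimal for $\hat u$. We have
\[
\mathrm{Acc}(\hat u)\ \ge\ \prob\big(y=x(u^*,z)\big)-\mathrm{Err}(\hat u)\ \ge\ 1-\delta-\mathrm{Err}(\hat u).
\]
For $\delta<1/2$, Theorem~\ref{thm:major} thus gives their guarantee efficiently, improves $T^{-1/4}$ to $T^{-1}$, and drops the conditions on prices. It also gives more than accuracy $1-\delta$, since the corruption leaves no residual error in the estimated demand. The dependence on $T$ is optimal up to the logarithm, because error $\Omega(n/T)$ is unavoidable even without corruption \citep{BDMUV14}.

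\section{General Heterogeneous Setting}\label{sec:list}

Without a majority type, the utility vectors cannot be identified. Split the products into $n/2$ pairs, and suppose that each offer effectively asks for a choice within one random pair. If two equally common types disagree on every pair, then $2^{n/2}$ different demand functions are $1/2$-frequent. No short list of utility vectors approximates them all. Yet only two bundles are ever bought at a given offer. We therefore predict a list of bundles.

\begin{theorem}\label{thm:list}
Let $k\ge1$ be an integer and let $\gamma,\epsilon\in(0,1/2]$. There is a sample size
\[
T=\Big(\frac{nk}{\gamma\epsilon}\Big)^{O(k)}
\]
with the following property under Assumption~\ref{as:iid}. Given $T$ observations and a new offer $z\sim\mathcal{P}_{a,b}$, Algorithm~\ref{alg:list} returns in polynomial time a list $L(z)$ of at most $k$ bundles, and
\[
\prob\big(x(u,z)\notin L(z)\big)\le\epsilon
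\qquad\text{for every }\Big(\frac1{k+1}+\gamma\Big)\text{-frequent }u.
\]
The probability is over the data, the new offer and the algorithm's randomness.
\end{theorem}

The choice $k=\lfloor1/(1-\delta)\rfloor$ covers the $\delta$-corruption setting for every $\delta<1$. The choice $\gamma=1/(k(k+1))$ covers all types with share at least $1/k$. The list cannot be shorter, as $k$ equally common types may buy $k$ different bundles.

A vote no longer certifies anything, because it may be won by a different type. The algorithm therefore follows both possibilities. In the branch where the vote was misleading, the customers who won it are exposed as belonging to other types. We choose the votes so that this can happen only $O(k)$ times along a branch. The search then finds the correct demand on a non-negligible set of offers, and an outer loop assembles these pieces into lists.

Once the possible purchases are known, their probabilities can be estimated too. Let $q(\cdot\mid z)$ denote the conditional distribution of $y$ given $z$.

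\begin{corollary}\label{cor:law}
Under Assumption~\ref{as:iid}, suppose that at every offer the customer buys $x(u^r,z)$ with probability $\pi_r\ge1/k$, for $r=1,\dots,m$, and acts arbitrarily with the remaining probability $\delta=1-\sum_r\pi_r$. Given only $k$, $\epsilon\in(0,1/2]$ and $(nk/\epsilon)^{O(k)}$ observations, one can compute in polynomial time a conditional distribution $\hat q$ with
\[
\E\Big[D_{TV}\big(\hat q(\cdot\mid z),\,q(\cdot\mid z)\big)\Big]\le2\delta+\epsilon .
\]
\end{corollary}

For a finite mixture we have $\delta=0$, and the corollary learns the whole stochastic demand. It needs no separation between the types and no identifiability condition.

The exponent has to grow with $k$. In \emph{noisy $m$-XOR}, there is a secret $\omega\in\{\pm1\}^M$. An example consists of a uniform tuple $(j_1,\dots,j_m)\in[M]^m$ and the sign $\omega_{j_1}\cdots\omega_{j_m}$, flipped with probability $1/3$. A \emph{predictor} must guess the unflipped sign of a new tuple with probability at least $3/4$. This task is conjectured to take time $M^{\Omega(m)}$; see \citet{FPV18} for lower bounds against statistical algorithms.

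\begin{theorem}\label{thm:hard}
Let $n=mM+2$. Each of the following yields a predictor for noisy $m$-XOR with the same number of examples and polynomial overhead:
\begin{itemize}
\item[(i)] an algorithm with the guarantee of Theorem~\ref{thm:list} for $k=m+1$, $\gamma=\frac1{k+1/2}-\frac1{k+1}$ and $\epsilon=2^{-m-2}$;
\item[(ii)] an algorithm with the guarantee of Corollary~\ref{cor:law} for $k=3\cdot2^m$, $\delta=0$ and $\epsilon=1/(8k)$.
\end{itemize}
\end{theorem}

Under the conjecture, part (i) shows that the optimal exponent of $n$ in Theorem~\ref{thm:list} is $\Theta(k)$. That construction uses corruption that depends on the offer. For pure mixtures, part (ii) gives the weaker bound $n^{\Omega(\log k)}$.

\section{Computational Aspects and Discussions}\label{sec:comp}

We now state the algorithms. Unspecified choices are made by a fixed rule. Algorithm~\ref{alg:major} uses only bipartite matchings, counting, and one linear program.

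\begin{algorithm}[ht!]
\caption{Recovering a majority type}\label{alg:major}
\begin{algorithmic}[1]
\State Set $s=\lceil 2(1-2\delta)^{-2}\log(2Td^2(T+1)^{d^2})\rceil$ and $G_t=\emptyset$ for all $t$
\While{the set $K$ of unsolved samples has $|K|\ge d^2s$}
\State Compute the groups of $K$ by Proposition~\ref{prop:groups}
\State Find $R_{ij}$ in which more than half of the $y_t$ reveal $(i,j)$; exit the loop if none exists
\State Add $(i,j)$ to $G_t$ for all $t\in[T]$ with $a_{t,i}/a_{t,j}\le\min_{t'\in R_{ij}}a_{t',i}/a_{t',j}$
\EndWhile
\State Output $\hat u$ with $x(\hat u,z_t)=\ell_t$ for all solved $t$, using the linear program in Appendix~\ref{app:major}
\end{algorithmic}
\end{algorithm}

For the general setting, put
\[
\kappa=\frac1{k+1},\qquad \tau=\frac{\min(\gamma,\kappa)}8,\qquad
J=\Big\lceil\frac2\tau\log\frac4\epsilon\Big\rceil,\qquad
\mu=\frac{\epsilon}{4J},\qquad \nu=\frac{\mu}{2(k+1)d^{2k}} .
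\]
The purchases are accessed only through $\textsc{Test}(R,\text{property},c)$. This routine draws a fresh $\xi$ uniformly from $[0,\tau]$, and passes if at least a fraction $c+\xi$ of the samples in $R$ have the property. A purchase $y_t$ is \emph{refuted} if it reveals some $(i,j)$ with $(j,i)\in G_t$. Algorithm~\ref{alg:search} produces \emph{reports}, each of which is a set of samples with one proposed bundle per sample.

\begin{algorithm}[ht!]
\caption{$\textsc{Search}(K,(G_t)_{t\in K},h)$, run on its own copy of the tables}\label{alg:search}
\begin{algorithmic}[1]
\Loop
\State Let $W$ be the set of unsolved samples in $K$
\State If $|K\setminus W|\ge\kappa|K|/8$, report the set $K\setminus W$ with the bundles $\ell_t$, and return
\Repeat
\State If $|W|<\kappa|K|/8$, return \label{ln:pool}
\State Compute the groups of $W$, and sort each $R_{ij}$ by increasing $a_{t,i}/a_{t,j}$
\State Let $R_{ij}^-$ and $R_{ij}^+$ be its first and last $\lfloor|R_{ij}|/2\rfloor$ elements
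\State Find $(i,j)$ that passes $\textsc{Test}(R^+_{ij},\ y_t\text{ is not refuted and reveals }(i,j),\ \kappa)$
\State If there is no such pair, return \label{ln:none}
\State $W\leftarrow W\setminus R^+_{ij}$
\Until{$\textsc{Test}(R^+_{ij},\ y_t\text{ is refuted or reveals }(i,j),\ (h+1)\kappa/2)$ passes} \label{ln:until}
\State Call $\textsc{Search}\big(R^+_{ij},\ (G_t\cup\{(j,i)\})_{t\in R^+_{ij}},\ h+1\big)$
\State Add $(i,j)$ to $G_t$ for all $t\in R^-_{ij}$
\EndLoop
\end{algorithmic}
\end{algorithm}

The search has to be started on offers where the current lists miss some type. For each pair $e=(i,j)$, sort all $T$ samples by decreasing $a_{t,i}/a_{t,j}$. An \emph{$e$-prefix} is an initial segment of this order whose length is a multiple of $\lceil\mu T/(2d^2)\rceil$. Suppose each $t\in K'$ has a list $L_t$ of at most $k$ bundles. For $0\le m\le k$, pairs $e_1,\dots,e_m$ and $e_l$-prefixes $P_l$, consider
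\begin{equation}\label{eq:start}
\big\{t\in K':\ |L_t|=m,\text{ and for all }l\le m,\ t\in P_l\text{ and the $l$-th bundle of $L_t$ reveals }e_l\big\}.
\end{equation}
The \emph{starting sets} of $K'$ are the sets \eqref{eq:start} with at least $\nu T$ elements.

\begin{algorithm}[ht!]
\caption{List prediction at a new offer $z$}\label{alg:list}
\begin{algorithmic}[1]
\State Draw $I$ uniformly from $[T]$, and overwrite sample $I$ by $z$ with nothing purchased
\State $K\leftarrow[T]$
\For{$J$ passes}
\State $L_t\leftarrow\emptyset$ for all $t\in K$
\Repeat
\State $K'\leftarrow\{t\in K:|L_t|\le k\}$
\State Run $\textsc{Search}$ on every starting set of $K'$, with empty tables and $h=0$
\State Keep the reports $(R,(\ell_t))$ that have $\ell_t\notin L_t$ for all $t\in R$
\State Find one that passes $\textsc{Test}(R,\ y_t=\ell_t,\ \kappa+\tau)$, and append $\ell_t$ to $L_t$ for all $t\in R$
\Until{no such report is found}
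\State $K\leftarrow K\setminus K'$ \Comment{the lists on $K'$ are now final}
\EndFor
\State Set $L_t\leftarrow\emptyset$ for all $t\in K$, and output $L(z)=L_I$
\end{algorithmic}
\end{algorithm}

We close with two remarks.

Multiple constraints: Theorem~\ref{thm:major} is unlikely to extend to all linear programs. Optimizing over a segment $[-p,p]$ reveals the sign of $u^\top p$, so the hardness result of \citet{DKMR22} applies. The theorem does have an analogue for submodular constraints, which include matroids, nested capacity constraints and the M-convex sets of \citet{OS26}. Let an offer now be a submodular function $f$ on the subsets of $[n]$ with $f(\emptyset)=0$, given by an evaluation oracle. Writing $x(S)=\sum_{i\in S}x_i$, the agent maximizes $u^\top x$ subject to $x(S)\le f(S)$ for all $S$ and $x([n])=f([n])$. The greedy optimum \citep{Edm70} is $x_i(u,f)=f(P_i\cup\{i\})-f(P_i)$. Here $P_i$ is the set of items before $i$ in decreasing order of $u$, with ties broken by index.

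\begin{theorem}\label{thm:sub}
Suppose the observations $(f_t,y_t)$ are i.i.d., $T\ge2$, and $\prob(y=x(u^*,f)\mid f)\ge1-\delta$ almost surely for a known $\delta<1/2$. A polynomial-time algorithm returns $\hat u$ such that, with probability at least $1-1/T$,
\[
\prob_f\big(x(\hat u,f)\ne x(u^*,f)\big)\le\frac{Cn^3\log(nT)}{(1-2\delta)^2\,T},
\]
where $C$ is an absolute constant.
\end{theorem}

Open questions: Our results concern types with a positive share. They say nothing about atomless distributions such as the von Mises--Fisher model of \citet{BLS22}. For pure mixtures, a gap remains between the exponents $\log k$ and $k$. We also do not know whether the factor $n^4$ in Theorem~\ref{thm:major} can be reduced to $n$ in polynomial time.

\appendix

\section{Auxiliary Lemmas}

We use two standard probability bounds.

\begin{lemma}[Hoeffding's inequality]\label{lem:hoef}
If $X_1,\dots,X_s\in\{0,1\}$ are independent and each has mean at least $\alpha$, then $\prob(\frac1s\sum_tX_t\le\alpha-\rho)\le e^{-2s\rho^2}$ for all $\rho>0$.
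\end{lemma}
\begin{proof} See \citet{Hoe63}. \end{proof}

\begin{lemma}[Relative deviations]\label{lem:vc}
Let $\mathcal{A}$ be a class of events with at most $\Pi$ distinct traces on any $2T$ points. Let $\hat\prob$ be the empirical measure of $T$ independent samples from $\prob$. With probability at least $1-\beta$,
\[
\prob(A)\le2\hat\prob(A)+\frac{4\log(4\Pi/\beta)}{T}\qquad\text{for all }A\in\mathcal{A}.
\]
\end{lemma}
\begin{proof}
Put $\rho=\log(4\Pi/\beta)/T$. Theorem 5.1 of \citet{BBL05} gives $\prob(A)-\hat\prob(A)\le2\sqrt{\rho\,\prob(A)}$, and the right side is at most $\prob(A)/2+2\rho$.
\end{proof}

\section{Proof of Section \ref{sec:model}}

\subsection{Proof of Lemma \ref{lem:basic}}

\begin{proof}
(a) The tiers do not depend on the offer. Within a tier, the order of $i$ and $j$ is decided by comparing $a_i/a_j$ with $w_i/w_j$.

(b) Suppose $x_i>0$ and $j\succ i$. Then $b>\sum_{l\succ i}a_l\ge a_j+\sum_{l\succ j}a_l$, so $x_j=1$ by \eqref{eq:demand}.

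(c) Both bundles cost $b$. Hence there are $i,j$ with $y_i>y'_i$ and $y_j<y'_j$, and this pair has the required property.
\end{proof}

By (b) and (c), a bundle equals $x(u,z)$ if and only if every pair that it reveals is true.

\subsection{Key Lemma for the Proof of Proposition \ref{prop:groups}}

\begin{lemma}\label{lem:match}
Let $|K|\ge d$, and let each $t\in K$ have an offer $z_t$ and a nonempty set $S_t\subseteq N$. One can compute in polynomial time sets $R_i\subseteq\{t\in K:i\in S_t\}$, $i\in N$, with the following property. For every $u$, there is an $i$ such that $|R_i|=\lfloor|K|/d\rfloor$ and $i$ is the best item of $S_t$ at $z_t$ for all $t\in R_i$. The same statement holds with ``worst'' in place of ``best''.
\end{lemma}

\begin{proof}
Consider partial assignments $t\mapsto i(t)\in S_t$ in which each item receives at most $\lfloor|K|/d\rfloor$ samples. Call an item \emph{full} if it receives exactly this many. Choose an assignment of maximum cardinality, and among those one that minimizes $\prod_t a_{t,i(t)}$. This is a minimum-cost matching problem with costs $\log a_{t,i}$. The successive shortest path algorithm only adds, subtracts and compares costs, so it can be run exactly on products of prices. Let $R_i$ be the set of samples assigned to $i$.

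Fix $u$, and suppose that every full item holds a sample whose best item is a different one. We build a walk. If some sample $t_0$ is unassigned, let $i_1$ be its best item, which is full by maximality. Otherwise all items are full, and we let $i_1$ be arbitrary. Given distinct full items $i_1,\dots,i_l$, choose $t_l\in R_{i_l}$ whose best item $i_{l+1}$ differs from $i_l$. The item $i_{l+1}$ is full. Indeed, if it were not, then $t_0$ would exist, and assigning $t_r$ to $i_{r+1}$ for $r=0,\dots,l$ would increase the cardinality.

The walk therefore closes a cycle, along which $i_{l+1}\succ i_l$ at $z_{t_l}$. All items on the cycle must lie in the same tier. Hence
\[
\frac{w_{i_{l+1}}}{a_{t_l,i_{l+1}}}\ge\frac{w_{i_l}}{a_{t_l,i_l}}
\]
at each step. Equality requires $i_{l+1}<i_l$, which cannot hold all the way around. Multiplying over the cycle cancels the weights and gives $\prod_la_{t_l,i_{l+1}}<\prod_la_{t_l,i_l}$. Moving each $t_l$ on the cycle to $i_{l+1}$ preserves the loads and lowers the product, a contradiction.

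For ``worst'', maximize the product and reverse the inequalities.
\end{proof}

\subsection{Proof of Proposition \ref{prop:groups}}

\begin{proof}
Let $S_t=\{i:\ell_{t,i}<1\}$. This set contains $0$, because $a_0=2b$. Apply Lemma~\ref{lem:match} for best items to obtain sets $R_i$. Next, take each $R_i$ of size $\lfloor|K|/d\rfloor$ on which all the sets $A_t(i)$ are nonempty. Apply the lemma for worst items to $R_i$, with the sets $A_t(i)$, to obtain sets $R_{ij}$. Keep those of size $\lfloor|R_i|/d\rfloor=\lfloor|K|/d^2\rfloor$. Since $j\in A_t(i)$ for $t\in R_{ij}$, property (i) holds.

Let the tables be true for $u$, and let $i$ be the item given by the first application of the lemma. Fix $t\in R_i$, write $x=x(u,z_t)$, and drop the subscript $t$. We claim that
\begin{equation}\label{eq:gain}
x_i>\ell_i .
\end{equation}
Otherwise $x_i=\ell_i<1$. Every item $l$ after $i$ then has $x_l=0$ by Lemma~\ref{lem:basic}(b), and so $\ell_l=0$. Every item $l$ before $i$ lies outside $S$, and so $\ell_l=1=x_l$. Thus $\ell=x$ and the sample is solved, a contradiction.

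Suppose $x_l=1$ for all $l\in A(i)$. The budget constraint then gives $a_ix_i\le b-\sum_{l\in A(i)}a_l$, so $x_i\le\ell_i$, contrary to \eqref{eq:gain}. Hence $A(i)$ contains an item that is not fully bought. In particular $A(i)$ is nonempty, and its worst item $j$ has $x_j<1$. As $x_i>0$ by \eqref{eq:gain}, the bundle $x$ reveals $(i,j)$. The second application of the lemma gives a group $R_{ij}$ on which this worst item is the same for all $t$. This proves (ii).
\end{proof}

\section{Proof of Section \ref{sec:major}}\label{app:major}

\begin{proof}[Proof of Theorem \ref{thm:major}]
Call a sample \emph{clean} if $y_t=x(u^*,z_t)$. The proof has four steps.

\emph{Step 1: every group has a clean majority.} Condition on the offers. For each pair $(i,j)$, the set $\{t:(i,j)\in G_t\}$ is always a sublevel set of $a_{t,i}/a_{t,j}$, so it has at most $T+1$ possible values. The tables therefore have at most $(T+1)^{d^2}$ possible states. A state with at least $d^2s$ unsolved samples determines at most $d^2$ groups, each of size at least $s$. By Lemma~\ref{lem:hoef} and a union bound, all these groups have a strict clean majority, except with probability
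\[
d^2(T+1)^{d^2}e^{-s(1-2\delta)^2/2}\le\frac1{2T}.
\]
We assume this event from now on.

\emph{Step 2: the tables stay true and almost all samples get solved.} Suppose the tables are true for $u^*$ at the start of an iteration. By Proposition~\ref{prop:groups}(ii), there is a group in which all clean samples reveal its pair. So the algorithm does find a group $R_{ij}$. Two strict majorities intersect, so some clean sample of the group found reveals $(i,j)$. By Lemma~\ref{lem:basic}(a,b), all the added entries are true. Consequently the loop ends with true tables and fewer than $d^2s$ unsolved samples.

By Proposition~\ref{prop:groups}(i), each iteration adds a new entry, namely at the sample that attains the minimum ratio. So there are at most $Td^2$ iterations on any input.

\emph{Step 3: the linear program.} Let $P$ be the set of products $i\ge1$ with $\ell_{t,i}>0$ for some solved $t$. Set $\hat u_i=-1$ for products outside $P$. On $P$, require $\hat u_i\ge1$ and
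\[
\frac{\hat u_i}{a_{t,i}}-\frac{\hat u_j}{a_{t,j}}\ge\mathbf{1}\{i>j\}
\]
whenever $t$ is solved, $i,j\in P$ and $\ell_t$ reveals $(i,j)$. (If the program is infeasible, the algorithm outputs any vector.) Since $\ell_t=x(u^*,z_t)$ for solved $t$, a large multiple of $u^*$ restricted to $P$ is feasible.

Every pair $(i,j)$ revealed by a solved $\ell_t$ is then true for $\hat u$. For $i,j\in P$, this is the constraint above. The case $i=0$, $j\in P$ does not occur, as that pair is false for $u^*$. In the remaining cases, $i\in P\cup\{0\}$ lies in an earlier tier than $j$. Hence $x(\hat u,z_t)=\ell_t=x(u^*,z_t)$ for all solved $t$.

\emph{Step 4: generalization.} By Lemma~\ref{lem:basic}(a), the events $\{z:x(u,z)\ne x(u^*,z)\}$, $u\in\mathbb{R}^n$, have at most $(2T+1)^{d^2}$ traces on $2T$ offers. Lemma~\ref{lem:vc} with $\beta=1/(2T)$ gives
\[
\mathrm{Err}(\hat u)\le\frac{2d^2s+4\log\big(8T(2T+1)^{d^2}\big)}{T}.
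\]
The theorem follows from $s=O(n^2\log T/(1-2\delta)^2)$.
\end{proof}

\section{Proof of Section \ref{sec:list}}

\subsection{Key Lemmas for the Proof of Theorem \ref{thm:list}}

Fix a utility $u$. A sample is \emph{clean} if $y_t=x(u,z_t)$, and \emph{missed} if $x(u,z_t)\notin L_t$. A report is \emph{correct} if it proposes $x(u,z_t)$ for each of its samples. A run is \emph{good} if every set that it tests has a clean fraction of at least $\kappa+2\tau$. Note that a test with threshold $c$ passes only if the observed fraction is at least $c$, and always passes if that fraction is at least $c+\tau$. Put
\[
\lambda=\frac{\kappa}{32d^2},\qquad\sigma=\lambda^{2k+3}\nu .
\]
The recursion below has long paths but few nested calls, like the decision trees of bounded rank of \citet{EH89}.

\begin{lemma}\label{lem:search}
Run \textsc{Search} on a set $K_0$ with $|K_0|\ge\lambda^{-(2k+3)}$, empty tables and $h=0$.
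\begin{itemize}
\item[(i)] For any purchases, it makes $(dk)^{O(k)}$ tests and reports, each on at least $\lambda^{2k+3}|K_0|$ samples.
\item[(ii)] If the run is good, then some report is correct.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A call at depth $h\ge1$ is made only after a test with threshold $h\kappa/2$ has passed. Hence $h\le2k+2$. Consider a call on a set $K$ with $\lambda|K|\ge1$. Groups are computed only when $|W|\ge\kappa|K|/8$, so
\[
|R^\pm_{ij}|=\Big\lfloor\frac{|W|}{2d^2}\Big\rfloor\ge\lfloor2\lambda|K|\rfloor\ge\lambda|K| .
\]
A reported set also has at least $\lambda|K|$ elements. By induction, a call at depth $h$ has $|K|\ge\lambda^h|K_0|\ge1/\lambda$, and the size bound follows.

Each completed round of the inner loop removes at least $\lambda|K|$ samples from $W$, so there are at most $1/\lambda$ of them in a row. Each completed round of the outer loop adds at least $\lambda|K|$ new table entries, by Proposition~\ref{prop:groups}(i), so there are at most $d^2/\lambda$ of them. Thus every call makes polynomially many tests and recursive calls in $d$ and $k$. The depth bound gives (i).

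(ii) Throughout a call at depth $h$, at least a fraction $h\kappa/2$ of $K$ is refuted. For $h\ge1$ this holds at the start because of the parent's test in line~\ref{ln:until}, and it persists because tables only grow.

We first show that no call returns in line~\ref{ln:pool}. Suppose that one does. Let $V$ be the union of the disjoint sets $R^+_{ij}$ removed in that execution of the inner loop. Fewer than $\kappa|K|/8$ samples are solved, and fewer than $\kappa|K|/8$ remain in $W$. Therefore $|K\setminus V|<\kappa|K|/4\le|K|/8$, and the number of refuted samples in $V$ is at least
\[
\frac{h\kappa}2|K|-\frac\kappa4|K|\ \ge\ \Big(\frac{h\kappa}2-\frac{2\kappa}7\Big)|V| .
\]
In each removed set, a further fraction of at least $\kappa$ is not refuted and reveals the pair of that set. By averaging, in some removed set the fraction with the property in line~\ref{ln:until} is at least
\[
\frac{h\kappa}2+\frac{5\kappa}7\ \ge\ \frac{(h+1)\kappa}2+\tau .
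\]
The inner loop would have stopped at that set, a contradiction.

Next, a call cannot return in line~\ref{ln:none} while its tables are true. Clean samples are then not refuted, by Lemma~\ref{lem:basic}(b). In the group given by Proposition~\ref{prop:groups}(ii), they all reveal its pair. As the run is good, this group passes the test if it is reached.

Finally, we show by downward induction on the depth that a call starting with true tables produces a correct report, itself or through a descendant. If its tables stay true, it can only end with a report, and this report is correct. Otherwise, consider the first update that makes a table false. Then $(i,j)$ is false at some sample of $R^-_{ij}$. By Lemma~\ref{lem:basic}(a), it is false at every sample of $R^+_{ij}$, so $(j,i)$ is true there. The recursive call made just before this update therefore started with true tables, and the induction hypothesis applies to it. The initial call has empty tables, which proves (ii).
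\end{proof}

\begin{lemma}\label{lem:start}
There are at most $(k+1)\big(d^2(2d^2/\mu+1)\big)^k$ starting sets of $K'$. If at least $\mu T$ samples of $K'$ are missed, then some starting set consists only of missed samples.
\end{lemma}

\begin{proof}
Each pair has at most $2d^2/\mu+1$ prefixes, which gives the count.

By Lemma~\ref{lem:basic}(a), the samples at which a pair $e$ is false form an initial segment of the order for $e$. Let $P(e)$ be the longest $e$-prefix inside this segment. It omits fewer than $\mu T/(2d^2)$ samples of the segment. Over all pairs, fewer than $\mu T/2$ samples are omitted.

Consider the sets \eqref{eq:start} with $P_l=P(e_l)$ for all $l$. There are at most $(k+1)d^{2k}$ of them. In such a set every listed bundle reveals a false pair, so every sample is missed. Conversely, every listed bundle of a missed sample reveals a false pair. So each missed sample that was not omitted lies in one of these sets. They cover at least $\mu T/2$ samples, and the largest has at least $\nu T$ elements.
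\end{proof}

\begin{lemma}\label{lem:cover}
Suppose $\sigma T\ge1$. For any purchases, Algorithm~\ref{alg:list} makes at most $B=(nk/(\gamma\epsilon))^{O(k)}$ tests, where $B$ does not depend on $T$. Each test is on at least $\sigma T$ samples. In a good run, at most $\epsilon T/2$ samples are missed by the final lists.
\end{lemma}

\begin{proof}
Starting sets have at least $\nu T$ elements, so Lemma~\ref{lem:search} applies to them, and all tested and reported sets have at least $\sigma T$ elements. A list never exceeds $k+1$ entries. Hence a pass accepts at most $(k+1)/\sigma$ reports. Together with the number $J$ of passes and the counts in Lemmas~\ref{lem:search} and~\ref{lem:start}, this gives the bound $B$.

Accepting a report on $R$ increases $\sum_{t\in K}|L_t|$ by $|R|$. It also increases the number of $t\in K$ with $y_t\in L_t$ by at least $(\kappa+\tau)|R|$, because the appended bundles are new. Therefore
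\[
(\kappa+\tau)\sum_{t\in K}|L_t|\le|K|
\]
throughout a pass. The samples that go on to the next pass have $k+1$ entries, so there are at most $|K|/((k+1)(\kappa+\tau))\le|K|/(1+\tau)$ of them. After $J$ passes, at most $Te^{-\tau J/2}\le\epsilon T/4$ samples remain.

Now let the run be good, and suppose that at least $\mu T$ samples of $K'$ are missed. By Lemma~\ref{lem:start}, some starting set consists of missed samples. By Lemma~\ref{lem:search}, the search on this set gives a correct report. Its bundles are all new, and it passes the test if it is reached. So the pass does not end. Each pass thus finalizes fewer than $\mu T$ missed samples. The total number missed is at most $J\mu T+\epsilon T/4=\epsilon T/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}}

We handle adaptivity by counting transcripts, as in \citet{Dwork15}. The random thresholds make a run insensitive to one purchase, an idea taken from \citet{ILPS22}.

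\begin{proof}
Let $T=\lceil4B/(\tau^2\sigma\epsilon)\rceil$, which has the stated order. All loops have at most $(nk/(\gamma\epsilon))^{O(k)}$ rounds, and we take $B$ large enough to bound their total number. The running time is then polynomial. Every final list has at most $k$ entries by construction.

Fix a $(\kappa+\gamma)$-frequent $u$. Consider first an \emph{ideal} run, in which sample $I$ carries a genuine purchase for the new offer. The $T$ samples are then i.i.d.\ and independent of $I$. Condition on the offers. The set and the property used in each test are determined by the outcomes of the earlier tests. Hence at most $2^B$ different sets can ever be tested, and each has at least $\sigma T$ elements. Since $\gamma\ge3\tau$, Lemma~\ref{lem:hoef} shows that the run fails to be good with probability at most
\[
2^Be^{-2\tau^2\sigma T}\le 2^Be^{-8B/\epsilon}\le\epsilon/4 .
\]
The index $I$ is uniform and independent of the samples and the thresholds. By Lemma~\ref{lem:cover}, the ideal run misses sample $I$ with probability at most $\epsilon/4+\epsilon/2$.

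Couple the actual run with the ideal one by using the same values of $\xi$. As long as all outcomes agree, both runs test the same property on the same set. Their observed fractions differ by at most $1/(\sigma T)$, so the fresh $\xi$ separates the outcomes with probability at most $1/(\tau\sigma T)$. The two outputs therefore differ with probability at most $B/(\tau\sigma T)\le\epsilon/4$. The total probability of a miss is at most $\epsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:law}}

\begin{proof}
We use three independent batches of data.

With the first batch, apply Theorem~\ref{thm:list} with $\gamma=1/(k(k+1))$ and accuracy $\epsilon'$. Draw the internal randomness once, so that $L$ is a fixed function of the offer. Write $L^l(z)$ for the $l$-th entry of $L(z)$.

The second batch has $Q$ offers. For each pair $(i,j)$, their ratios $a_i/a_j$ cut $(0,\infty)$ into at most $2Q+1$ \emph{bins}, namely the cut points and the open intervals they leave. A bin is \emph{mixed} for a type if the pair is true at some ratios in the bin and false at others. A new ratio lies in a mixed bin only if, among all $Q+1$ ratios, it is the unique largest true one or the unique smallest false one. By exchangeability, this has probability at most $2/(Q+1)$. Let $\mathcal{E}$ be the event that, for some $r$, either $x(u^r,z)\notin L(z)$ or some ratio of $z$ lies in a bin that is mixed for $u^r$. Since $m\le k$,
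\[
\prob(\mathcal{E})\le k\epsilon'+\frac{2kd^2}{Q+1}.
\]

For $l\le k$, define a \emph{signature} $\phi_l(z)$ as follows. If $L^l(z)$ does not exist, the signature is a special symbol. Otherwise, for each other entry of the list, take the first pair that $L^l(z)$ reveals and that the other entry reveals in reverse. Such a pair exists by Lemma~\ref{lem:basic}(c). The signature records these pairs and the bins of their ratios at $z$. It takes at most $D=(d^2(2Q+1)+1)^k$ values. Put
\[
q_l(z)=q\big(L^l(z)\mid z\big),\qquad
p_l(z)=\sum_r\pi_r\mathbf{1}\{x(u^r,z)=L^l(z)\}\le q_l(z).
\]
Let $g_l(z)$ be the total weight of the types for which every pair in $\phi_l(z)$ is true throughout its recorded bin. All three quantities are zero if $L^l(z)$ does not exist. The function $g_l$ depends on $z$ only through $\phi_l(z)$.

Outside $\mathcal{E}$, we have $g_l=p_l$. Indeed, if $x(u^r,z)=L^l(z)$, then the recorded pairs are true at $z$, and hence on their bins. Conversely, if they are true, then every other entry reveals a false pair. Since $x(u^r,z)$ is in the list, it equals $L^l(z)$.

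Let $\bar q_l$ be the conditional expectation of $q_l$ given $\phi_l$ and the first two batches. Conditional expectation is an $L_1$ contraction, so
\[
\E|\bar q_l-q_l|\le\E|\bar q_l-g_l|+\E|g_l-q_l|\le2\,\E|q_l-g_l|\le2\,\E(q_l-p_l)+2\prob(\mathcal{E}).
\]

The third batch has $T'$ observations. Let $\tilde q_l(z)$ be the frequency of $y_t=L^l(z_t)$ among those with $\phi_l(z_t)=\phi_l(z)$, or zero if there are none. For a signature of probability $p$ that is seen $X$ times, the expected error is at most $\E(X+1)^{-1/2}\le(T'p)^{-1/2}$. By Cauchy--Schwarz, $\E|\tilde q_l-\bar q_l|\le\sqrt{D/T'}$.

Let $\tilde q$ put mass $\tilde q_l(z)$ on $L^l(z)$. The true mass outside the list is $1-\sum_lq_l$, and $1-\sum_lp_l=\delta$ outside $\mathcal{E}$. Therefore
\[
\E\|\tilde q-q\|_1\le2\,\E\Big(1-\sum_lp_l\Big)+2k\prob(\mathcal{E})+k\sqrt{D/T'}
\le2\delta+(2k+2)\prob(\mathcal{E})+k\sqrt{D/T'}.
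\]
Let $\hat q$ be $\tilde q$ divided by its total mass, or any distribution if that mass is zero. Then $\|\hat q-\tilde q\|_1=|1-\|\tilde q\|_1|\le\|\tilde q-q\|_1$, so $D_{TV}(\hat q,q)\le\|\tilde q-q\|_1$. The choices $\epsilon'=\epsilon/(16k^2)$, $Q=\lceil32k^2d^2/\epsilon\rceil$ and $T'=\lceil4k^2D/\epsilon^2\rceil$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
The products are $(h,j)\in[m]\times[M]$ and two more, $c_{+1}$ and $c_{-1}$. Given a tuple $(j_1,\dots,j_m)$, give price $1/2$ to $(1,j_1),\dots,(m,j_m)$ and to $c_{\pm1}$. All other prices are $1$, and the budget is $1/2$. A customer with distinct utilities in $(1,2)$ then buys one unit of her favorite half-price product.

Write $\chi=\omega_{j_1}\cdots\omega_{j_m}$, and let $\beta$ be the noisy sign in the example. For $\zeta\in\{\pm1\}^m$, choose $u^\zeta\in(1,2)^n$ with the following ranking. First come the products $(h,j)$ with $\omega_j\ne\zeta_h$, in increasing order of $h$. Then comes $c_{\zeta_1\cdots\zeta_m}$, and then all the rest. This type buys $(h,j_h)$ for the least $h$ with $\omega_{j_h}\ne\zeta_h$. If there is no such $h$, it buys $c_\chi$. As $\zeta$ varies, its purchase ranges over exactly the $m+1$ products
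\begin{equation}\label{eq:prod}
(1,j_1),\ \dots,\ (m,j_m),\ c_\chi .
\end{equation}

(i) Let $\alpha=1/(m+3/2)=1/(k+1)+\gamma$. Convert each example into a purchase by choosing each $(h,j_h)$ with probability $\alpha$, and $c_\beta$ with probability $3\alpha/2$. Every product in \eqref{eq:prod} then has probability $\alpha$, so every $u^\zeta$ is $\alpha$-frequent. With probability at least $1-2^m\epsilon=3/4$, the list for a new tuple contains all $k$ purchases in \eqref{eq:prod}. It then has no room for $c_{-\chi}$, so it determines $\chi$.

(ii) Choose $(h,j_h)$ with probability $2^{-h}$, and $c_\beta$ with probability $2^{-m}$. This is exactly the purchase distribution of the following mixture. Each $u^\zeta$ has weight $2/k$, and each copy of $u^\zeta$ with $c_{+1}$ and $c_{-1}$ exchanged has weight $1/k$. Here $q(c_\chi\mid z)=2/k$ and $q(c_{-\chi}\mid z)=1/k$. Predict the sign to which $\hat q$ gives more mass. An error or a tie forces $D_{TV}(\hat q,q)\ge1/(2k)$. By Markov's inequality, this has probability at most $1/4$.
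\end{proof}

\section{Proof of Section \ref{sec:comp}}

The algorithm for Theorem~\ref{thm:sub} adjusts one coordinate at a time in a single direction, in the manner of the auction of \citet{KC82}.

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Only the ranking of $u^*$ matters, so assume that its entries are a permutation of $1,\dots,n$. Write $x_t^*=x(u^*,f_t)$, and call $t$ clean if $y_t=x^*_t$. Put
\[
s=\big\lceil2(1-2\delta)^{-2}\log(2Tn^{n+2})\big\rceil .
\]

\emph{The algorithm.} For $v\in[n]^n$, let $x_t=x(v,f_t)$. A set $S$ is \emph{tight} at $t$ if $x_t(S)=f_t(S)$. By submodularity, tight sets are closed under union and intersection. Let $H_t$ be the set of pairs $(i,j)$, $i\ne j$, such that every tight set containing $j$ contains $i$. Membership in $H_t$ can be decided by submodular minimization \citep{GLS81}. The closure properties give
\begin{equation}\label{eq:tight}
S\text{ is tight at }t\iff H_t\text{ has no pair }(i,j)\text{ with }i\notin S,\ j\in S .
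\end{equation}
Start from $K=[T]$. While some pair belongs to $H_t$ for at least one but fewer than $s$ samples $t\in K$, delete those samples from $K$. Each pair causes at most one deletion step, so at most $n^2s$ samples are deleted. Afterwards, each set $R_{ij}=\{t\in K:(i,j)\in H_t\}$ is empty or has at least $s$ elements. These sets depend only on $v$ and the offers.

Begin with $v=(n,\dots,n)$. If for some pair we have $v_i>1$ and $y_{t,i}<x_{t,i}$ on a strict majority of $R_{ij}$, decrease $v_i$ by one and recompute the sets from $K=[T]$. Otherwise output $\hat u=v$. There are at most $n^2$ steps.

\emph{The invariant.} Condition on the offers. By Lemma~\ref{lem:hoef}, with probability at least $1-1/(2T)$ every nonempty $R_{ij}$, for every $v\in[n]^n$, has a strict clean majority. Assume this event. We claim that $v\ge u^*$ throughout. Suppose $v\ge u^*$ and $v_i=u_i^*$. Then every item before $i$ under $u^*$ is also before $i$ under $v$, so submodularity gives
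\begin{equation}\label{eq:subst}
x_{t,i}\le x^*_{t,i}\qquad\text{for all }t.
\end{equation}
When $v_i$ is decreased, some clean sample has $x^*_{t,i}<x_{t,i}$. So $v_i>u^*_i$ at that moment, and the claim follows.

\emph{The output.} Suppose that at termination some nonempty $R_{ij}$ has $u^*_j>u^*_i$. Choose such a pair with $u^*_i$ as small as possible, and let $P=\{l:u^*_l>u^*_i\}$. Take any $t\in R_{ij}$. By \eqref{eq:tight}, the set $P$ is not tight at $t$. By \eqref{eq:tight} and the choice of $i$, the set $P\cup\{i\}$ is tight. Therefore
\[
x_{t,i}=f_t(P\cup\{i\})-x_t(P)>f_t(P\cup\{i\})-f_t(P)=x^*_{t,i}.
\]
So \eqref{eq:subst} fails, which means that $v_i>u^*_i\ge1$. The clean majority of $R_{ij}$ would then trigger another step, a contradiction.

No such pair exists, so \eqref{eq:tight} shows that every initial segment of the ranking $u^*$ is tight at every $t\in K$. This means that $x_t=x^*_t$ on $K$. Thus $\hat u$ errs on at most $n^2s$ samples. Lemma~\ref{lem:vc} with $\Pi=n!$ and $\beta=1/(2T)$ gives the stated bound.
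\end{proof}

\end{document}
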